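\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\title{Outcome-Free Neighborhood Selection and Oracle Inference\\ for Direct Effects under Network Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When units are linked by a network, the distance over which treatments interfere is rarely known, and it may vary with the unit and the assignment. Belloni, Fang and Volfovsky showed that, under additive effects, the average direct effect on the treated can be estimated by a procedure that is first-order equivalent to an oracle knowing the interference function. They require every unit to have a neighborhood pattern that determines its interference up to $o(n^{-1/2})$ and is shared by many more than $D\sqrt n\log n$ units, where $D$ measures neighborhood size. We prove the same conclusion for a new estimator, which selects neighborhoods without using the outcomes, under either of two conditions. The first is implied by theirs. It lowers the required pattern frequency to just above $D\log n$ and needs only a consistent propensity score. The second lets the approximation error vanish at no prescribed rate, provided that it is square-summable over the network. On a $d$-dimensional torus with errors of order $k^{-\beta}$ at radius $k$, oracle equivalence is attainable if and only if $\beta>d/2$, and for $\beta<d/2$ the same estimator has the minimax rate. Lower bounds show that our requirements on approximation error and pattern frequency are optimal up to a logarithmic factor.
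\end{abstract}

\section{Introduction}

Many interventions reach people who were not assigned to them. A subsidy changes the behavior of a recipient's neighbors, and a training program changes what a participant's colleagues know. Such interference complicates even the estimation of the effect of a unit's own treatment. The usual remedies confine interference to known groups \citep{hh08} or summarize it by a known exposure mapping \citep{manski13,as17}. Both require the analyst to say in advance how far interference travels.

\citet{bfv}, henceforth BFV, remove this requirement in the additive model of \citet{sa17}. They arrange the labeled neighborhoods of all radii in a tree of patterns and prune it by a Lepski-type rule. Their main result, Theorem 4.3 of that paper, concerns the resulting augmented inverse probability weighted (AIPW) estimator. It differs by $o_P(n^{-1/2})$ from the oracle AIPW estimator that knows the interference function and the propensity score, and so it is asymptotically normal.

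The hypotheses of that theorem are restrictive. The interference must be constant up to $o(n^{-1/2})$ on cells that each hold many more than $\sqrt n\log n$ units. A single unit with an unusual number of treated neighbors can violate this. So can interference that decays geometrically with distance. We ask which of these restrictions are needed for the conclusion.

\subsection{Related work on interference of unknown range}

\citet{leung22} allows interference of unbounded range that decays with distance. \citet{sah21} and \citet{lw22} study standard estimators of direct effects that do not model the interference. The variation that interference induces in the outcomes then remains part of the estimator's variance. \citet{lwz24} reduce the variance by regression on auxiliary variables that may depend on the assignment. \citet{awan20} match on neighborhood subgraphs, while \citet{ll22} and \citet{hkm26} use graph neural networks to learn nuisance functions or exposure mappings.

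A second line of work justifies the use of estimated nuisance functions on a single network. \citet{emm25} and \citet{yzl26} cross-fit after removing the neighbors of the evaluation fold, which presupposes a known range of dependence. \citet{cl25} avoid cross-fitting for stable learners with a suitable rate of convergence under a mixing condition. For oracle equivalence with an unknown, unit-specific and assignment-dependent radius, the theorem of BFV remains the strongest result we know of.

\subsection{Our contribution}

We keep the model, the estimand and the AIPW formula of BFV, and we change the interference estimator. Each unit uses the deepest patterns that are frequent enough relative to the size of the neighborhoods involved. The rule has one frequency threshold $m$. It does not use the outcomes, and it needs no synthetic treatments or sample splitting.

Theorem \ref{thm:oracle} bounds the distance between the resulting estimator and the oracle in finite samples. Theorem \ref{thm:main} deduces the conclusion of BFV under either of two conditions, summarized below. The quantity $R$ sums squared approximation errors over the other nodes of the network, using at each distance the error left at that distance.

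\begin{center}\small
\begin{tabular}{llll}
\toprule
 & BFV & Condition (A) & Condition (B), $m=\sqrt n\log n$\\
\midrule
Approximation error & $o(n^{-1/2})$, every cell & $o(n^{-1/2})$, on average & $R\to0$ at any rate\\
Cell size\,/\,neighborhood size & $\gg\sqrt n\log n$ & $\gg\log n$ & rare cells enter through $R$\\
Propensity score error & $o(n^{-1/4})$, VC class & $o(1)$ & $O(n^{-1/2})$ suffices\\
\bottomrule
\end{tabular}
\end{center}

The hypotheses of BFV imply Condition (A) (Proposition \ref{prop:bfv}). Under (A), both nuisance functions may converge at logarithmic rates. Condition (B) covers rare patterns, linear-in-means spillovers and polynomial decay. Theorem \ref{thm:lower} gives lower bounds, valid for all estimators, that match the conditions up to a logarithmic factor.

Several ingredients are borrowed. The pattern tree is from BFV. Removing bias by outcome-free subclassification, undersmoothing or balancing is familiar for independent data \citep{cochran68,nr18,hw21}, and our estimator has the form of hierarchical shrinkage on a tree \citep{agarwal22}. The difficulty here is that the cells, the selected depths and the approximation errors all depend on the same treatments that enter the AIPW weights. The probabilistic tools used to handle this are credited where they appear.

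\section{Setup}

There are $n$ units on a known undirected graph $G$, with covariates $X_i$, treatments $Z_i\in\{0,1\}$ and outcomes $Y_i$. We condition on $G$ and $X$ throughout. Let $B_i(k)$ be the set of nodes within distance $k$ of $i$, including $i$, and let $K\le n-1$ be the largest finite distance in $G$. Put
\[
D_k=\max_i|B_i(k)|\quad(0\le k\le K),\qquad D_{-1}=0 .
\]
Then $D_0=1$ and $k+1\le D_k\le n$.

\begin{assumption}[Additive outcome model]\label{as:model}
We have $Y_i=Z_i\tau_i+f_i(Z)+\epsilon_i$, where $f_i(z)$ depends only on the $z_j$ with $j\in B_i(K)\setminus\{i\}$, and $|\tau_i|+|f_i(z)|\le\bar C$. Given $Z$, the errors are independent with mean zero, $\E[\epsilon_i^2\mid Z]\ge\underline\sigma^2>0$ and $\E[\epsilon_i^4\mid Z]\le\bar\sigma^4$.
\end{assumption}

\begin{assumption}[Treatment assignment]\label{as:design}
The $Z_i$ are independent, with $e_i=\PP(Z_i=1)\in[c,1-c]$ for a constant $c>0$. The estimates $\hat e_i\in[0,1-c]$ are computed from $(G,X,Z)$.
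\end{assumption}

\begin{assumption}[Nested patterns]\label{as:tree}
For $0\le k\le K$, unit $i$ has a pattern $g_{i,k}=g_{i,k}(Z)$, a known function of $G$, $X$ and the $Z_j$ with $j\in B_i(k)\setminus\{i\}$. Patterns are the nodes of a rooted tree: $g_{i,0}$ is the root $\varnothing$, and $g_{i,k}$ is a child of $g_{i,k-1}$.
\end{assumption}

This is the setting of BFV, with fourth moments in place of sub-Gaussian tails and with covariates allowed in the patterns. Assumptions \ref{as:model}--\ref{as:tree} are in force in all results. We abbreviate $f_i=f_i(Z)$.

\begin{example}[Count and isomorphism patterns]
Let $T_{i,k}$ be the number of treated nodes at distance exactly $k$ from $i$. The count pattern is $g_{i,k}=(T_{i,1},\dots,T_{i,k})$. The isomorphism pattern records $k$ and the isomorphism class of the subgraph induced by $B_i(k)$, rooted at $i$, with the other nodes labeled by their treatments.
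\end{example}

We write $|g|$ for the depth of $g$, $\pa(g)$ for its parent, and $g'\succeq g$ if $g'$ is $g$ or one of its descendants. The cell of $g$, its size and its set of controls are
\[
\bar V_g=\{i:g_{i,|g|}=g\},\qquad N_g=|\bar V_g|,\qquad V_g=\{i\in\bar V_g:Z_i=0\}.
\]
With $n_1=\sum_iZ_i$, the estimand is the average direct effect on the treated,
\[
\tau=\frac1{n_1}\sum_{i=1}^nZ_i\tau_i .
\]
Ratios with denominator zero are set to zero.

\section{Estimators}

Let $o_i=e_i/(1-e_i)$ and $U_i=Z_i-(1-Z_i)o_i$, and define $\hat o_i$ and $\hat U_i$ from $\hat e_i$ in the same way. The AIPW estimator and its oracle version are
\begin{equation}\label{eq:aipw}
\hat\tau=\frac1{n_1}\sum_{i=1}^n\hat U_i(Y_i-\hat f_i),\qquad
\hat\tau^*=\frac1{n_1}\sum_{i=1}^nU_i(Y_i-f_i)=\tau+\frac1{n_1}\sum_{i=1}^nU_i\epsilon_i .
\end{equation}
For $y\in\mathbb R^n$, let $\bar y_g$ be the mean of $y$ over $V_g$.

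\medskip
\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Algorithm 1. Interference estimates from outcome-free neighborhoods}

\smallskip
\noindent\textbf{Step 0.} Choose a threshold $m$ and one of the two volumes
\[
W_g=\sum_{i\in\bar V_g}|B_i(|g|)|\quad\text{(local)},\qquad W_g=D_{|g|}N_g\quad\text{(uniform)}.
\]
\textbf{Step 1.} For each observed pattern $g$, compute its effective size and its weight,
\[
M_g=\min_{g'\preceq g}\frac{N_{g'}^2}{W_{g'}},\qquad \phi_g=\varphi(M_g/m),\qquad\text{where }\varphi(x)=\min\{1,(x-1)_+\}.
\]
\textbf{Step 2.} Set $\alpha_{i,k}=\phi_{g_{i,k}}-\phi_{g_{i,k+1}}$ for $k<K$, and $\alpha_{i,K}=\phi_{g_{i,K}}$.

\smallskip
\noindent\textbf{Step 3.} Return $\hat f_i=\sum_{k=0}^K\alpha_{i,k}\bar Y_{g_{i,k}}$.

\noindent\rule{\textwidth}{0.4pt}
\medskip

The ratio $N_g^2/W_g$ is the size of a cell divided by a neighborhood size. With the uniform volume, $M_g=N_g/D_{|g|}$, and on vertex-transitive graphs the two volumes agree. For $m\le n/2$ the $\alpha_{i,k}$ are nonnegative and sum to one over $k$. Equivalently, each unit uses its deepest pattern with effective size at least $x$, and the result is averaged over $x\in[m,2m]$. This averaging makes the selection stable under small changes in the cell counts.

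The estimates $\hat f_i$ are deliberately noisy. Their noise enters $\hat\tau$ only through the imbalance of the weights $\hat U_i$ within cells, and that imbalance is small once the effective size exceeds $\log n$.

\section{Theoretical Results}\label{sec:theory}

\begin{definition}[Approximation errors]
The realized error of a pattern is $r^Z(g)=\max_{i,j\in\bar V_g}|f_i-f_j|$. Its population error $r(g)$ is the length of the smallest interval that contains $f_i(z)$ for all $i$ and $z$ with $g_{i,|g|}(z)=g$.
\end{definition}

The realized error is the one used by BFV. We have $r^Z(g)\le r(g)$, and neither error increases down the tree. Define
\[
\hat\rho=\frac1n\sum_{i=1}^n\min\{r^Z(g_{i,k}):M_{g_{i,k}}\ge2m\},\qquad
\eta^2=\frac1n\sum_{i=1}^n(\hat o_i-o_i)^2 .
\]
For the population quantities, let $\nu_g=\E N_g$, let $k_i^*$ be the largest $k$ with $\nu_{g_{i,k}}\ge4mD_k$, and let $g_i^*=g_{i,k_i^*}$. The radius $k_i^*$ depends on the unit and on the assignment. Put
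\begin{equation}\label{eq:R}
R_i^2=\sum_{l=0}^K(D_l-D_{l-1})\,r\big(g_{i,(l-1)\vee k_i^*}\big)^2,\qquad
R^2=\frac1n\sum_{i=1}^n\E R_i^2,\qquad
\rho^2=\frac1n\sum_{i=1}^n\E\,r(g_i^*)^2 .
\end{equation}
Thus a node at distance $l>k_i^*$ is charged only the squared error left at radius $l-1$. Always $\rho\le R\le\sqrt n\,\rho$, and $R$ is far smaller than $\sqrt n\,\rho$ when interference decays with distance.

\subsection{Oracle inequality for the AIPW estimator}\label{sec:oracle}

Let $\kappa=\sqrt{\log n/m}$ and $\omega=\min\{\sqrt\kappa,\ \kappa\sqrt{\log n}\}$.

\begin{theorem}\label{thm:oracle}
There are constants $C_0$ and $C$, depending only on $c$ and $\bar\sigma$, such that for $C_0\log n\le m\le n/4$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta-C/n$.
\begin{enumerate}
\item[(i)] With either volume,
\[
\sqrt n\,|\hat\tau-\hat\tau^*|\le\frac C\delta\big\{\omega+\eta+\sqrt n\,\hat\rho\big\}.
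\]
\item[(ii)] With the uniform volume,
\[
\sqrt n\,|\hat\tau-\hat\tau^*|\le\frac C\delta\Big\{\omega+\eta\,(1+\sqrt n\,\rho)+R\Big(1+\frac{\sqrt n\log n}{m}\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}

The constants do not depend on the graph, the number of patterns or the depth of the tree. In both parts each unit is credited with its best sufficiently frequent pattern. Part (i) adds up the absolute values of the approximation errors. Part (ii) shows that these errors largely cancel, although they depend on the treatments.

\subsection{Distributional results}\label{sec:dist}

Our main result follows. Let $\Sigma_n=n_1^{-1}\sum_iU_i^2\,\E[\epsilon_i^2\mid Z]$, which is the variance in the theorem of BFV.

\begin{theorem}\label{thm:main}
Suppose that $m/\log n\to\infty$, $m\le n/4$ and $\eta=o_P(1)$, and that one of the following holds.
\begin{enumerate}
\item[(A)] Either volume is used, and $\sqrt n\,\hat\rho=o_P(1)$.
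\item[(B)] The uniform volume is used, $R\,(1+\sqrt n\log n/m)\to0$, and $\sqrt n\,\rho\,\eta=o_P(1)$.
\end{enumerate}
Then $\hat\tau-\hat\tau^*=o_P(n^{-1/2})$ and
\[
\sqrt{n_1}\,\Sigma_n^{-1/2}(\hat\tau-\tau)\ \xrightarrow{d}\ N(0,1).
\]
\end{theorem}

The variance estimators proposed by BFV remain valid.

\begin{corollary}\label{cor:var}
Under the conditions of Theorem \ref{thm:main},
\[
\frac1{n_1}\sum_{i=1}^n\hat U_i^2(Y_i-\hat f_i-Z_i\hat\tau)^2=\Sigma_n+\frac1{n_1}\sum_{i=1}^nZ_i(\tau_i-\tau)^2+o_P(1),
\]
so the left side is a conservative estimate of $\Sigma_n$. If $\hat\tau$ is replaced by estimates $\hat\tau_i$ with $n_1^{-1}\sum_iZ_i(\hat\tau_i-\tau_i)^2=o_P(1)$, the left side equals $\Sigma_n+o_P(1)$.
\end{corollary}

We next compare hypotheses. Assumption 7 of BFV gives $\eta=o_P(n^{-1/4})$ and posits oracle radii $k_i^\circ$, possibly random, with patterns $g_i^\circ=g_{i,k_i^\circ}$. Let $D^\circ=\max_j|\{i:j\in B_i(k_i^\circ)\}|$. Their assumption bounds the error $r^Z(g_i^\circ)$ and the conditional mean squared error of $\bar Y_{g_i^\circ}$. The latter is at least $\underline\sigma^2/|V_{g_i^\circ}|$. Hence their assumption implies that, for some $L_n\to\infty$ and with probability tending to one,
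\begin{equation}\label{eq:bfv}
\max_ir^Z(g_i^\circ)\le\frac1{L_n\sqrt n},\qquad \min_iN_{g_i^\circ}\ge L_n(1+D^\circ)\sqrt n\log n .
\end{equation}

\begin{proposition}\label{prop:bfv}
Under \eqref{eq:bfv}, Condition (A) holds for the local volume with $m=\log^2n$. If also $\max_iD_{k_i^\circ}=O(1+D^\circ)$, as is the case for a common radius, then (A) holds for the uniform volume with $m=\sqrt n\log n$.
\end{proposition}

Condition (A) is much weaker than \eqref{eq:bfv}. With bounded neighborhoods and $m=\log^2n$, it allows of order $n/\log^2n$ unrelated interference values, whereas \eqref{eq:bfv} allows $o(\sqrt n/\log n)$.

The next result gives primitive conditions for (B).

\begin{corollary}[Square-summable interference]\label{cor:decay}
Suppose that at most $P_k$ patterns of depth $k$ are possible, and that $r(g)\le\bar r_{|g|}$ for a nonincreasing sequence $(\bar r_k)$. Then for every $k\le K$,
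\begin{equation}\label{eq:Rbound}
R^2\le\frac{4mP_kD_k^2}{n}\,\bar r_0^2+\sum_{l=0}^K(D_l-D_{l-1})\,\bar r_{(l-1)\vee k}^2 .
\end{equation}
Suppose further that the graphs are connected, that $D_k\le\bar D_k$ for a nondecreasing sequence $(\bar D_k)$, that $P_k,\bar r_k,\bar D_k$ do not depend on $n$, and that $\eta=O_P(n^{-1/2})$. If $\bar r_k\to0$ and
\[
\sum_{k\ge0}(\bar D_{k+1}-\bar D_k)\,\bar r_k^2<\infty,
\]
then Condition (B) holds with $m=\sqrt n\log n$.
\end{corollary}

The following examples all use the uniform volume and $m=\sqrt n\log n$. They assume $\eta=O_P(n^{-1/2})$, as for a known or regular parametric propensity score.

\begin{example}[Polynomial decay on a torus]\label{ex:torus}
Let $G$ be the $d$-dimensional torus of side $n^{1/d}$, with count or isomorphism patterns, and let $r(g)\le(1+|g|)^{-\beta}$ for some $\beta>0$. Take $\bar D_k=(2k+1)^d$. If $\beta>d/2$, Corollary \ref{cor:decay} gives oracle equivalence. If $\beta<d/2$, then $R=O(n^{1/2-\beta/d})$, and Theorem \ref{thm:oracle}(ii) gives $\hat\tau-\tau=O_P(n^{-\beta/d})$. The estimator does not use $\beta$.

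For comparison, an isomorphism pattern of depth $k$ has probability exponentially small in $k^d$. The cells in \eqref{eq:bfv} therefore have depth $O((\log n)^{1/d})$, where neither a polynomial bound nor, for $d\ge2$, a geometric one reaches $n^{-1/2}$.
\end{example}

\begin{example}[Linear-in-means spillovers]
Let $\tilde A$ be the row-normalized adjacency matrix, let $z_{-i}$ be $z$ with its $i$th entry set to zero, and let $f_i(z)=\sum_{t\ge1}\theta^t(\tilde A^tz_{-i})_i$ with $|\theta|<1$. The isomorphism pattern of depth $k$ determines the terms with $t\le k$, so we can take $\bar r_k=|\theta|^{k+1}/(1-|\theta|)$. Oracle equivalence holds on all connected graphs with $D_k=O(\lambda^k)$, where $\lambda\ge1$ and $\lambda\theta^2<1$.
\end{example}

\begin{example}[Rare patterns]
Let $f_i$ be a common bounded function of $T_{i,1}$, and use count patterns. Then $\bar r_1=0$ and $P_1\le D_1$, so \eqref{eq:Rbound} gives $R^2=O(mD_1^3/n)$. Oracle equivalence holds on every sequence of graphs with $D_1^3\log n=o(\sqrt n)$. In contrast, as soon as one realized value of $T_{i,1}$ is rare, \eqref{eq:bfv} forces $r^Z(\varnothing)=o(n^{-1/2})$, which leaves essentially no interference.
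\end{example}

\subsection{Lower bounds}\label{sec:lower}

In this subsection the errors are independent standard normal variables, independent of $Z$. A model is a choice of $(f_i,\tau_i,e_i)_{i\le n}$ satisfying our assumptions with $\bar C=3$ and $c=1/4$. We say that a class of models \emph{forces error $x$} if, for every estimator $\tilde\tau$ based on $(G,X,Z,Y)$ and for each target $\vartheta\in\{\tau,\hat\tau^*\}$, some model in the class has $\PP(|\tilde\tau-\vartheta|\ge x)\ge1/5$.

\begin{theorem}\label{thm:lower}
In (a)--(c), let $e_i=1/2$ be known.
\begin{enumerate}
\item[(a)] Take any connected graph with $n\ge4$, any patterns and $a\in(0,1]$. The models with $r(\varnothing)\le a$, which have $\hat\rho\le a$ and $R\le a\sqrt n$, force error $a/2$.
\item[(b)] Let $n=q8^q$ with $q$ a large integer, and let $m\le(\log n)/20$. There are a graph, patterns and a class of models that forces error $n^{-1/3}/8$, although in this class $R=0$, and $\hat\rho=0$ with probability tending to one.
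\item[(c)] Let $m$ be a positive integer, $n$ a multiple of $48m$, and $R_0>0$. There are a graph of degree two and patterns for which the models with $R\le R_0$ force error $c_1\min\{R_0/m,\ n^{-1/2}\}$, where $c_1>0$ is an absolute constant.
\item[(d)] Let $\rho_0,\eta_0\to0$ with $\liminf\sqrt n\,\rho_0\eta_0>0$, and let $\hat e_i=1/2$. For large even $n$, there are a graph and patterns for which the models with $\rho\le\rho_0$, $R\le2\rho_0$ and $\eta\le\eta_0$ force error $\rho_0\eta_0/16$.
\end{enumerate}
\end{theorem}

By (a), the terms $\sqrt n\,\hat\rho$ and $R$ in Theorem \ref{thm:oracle} have the right order. By (b), effective cell sizes of order $\log n$ are needed even for root-$n$ consistency under exact specification. By (c), uniform oracle equivalence requires $R\sqrt n/m\to0$, so (B) loses only the factor $\log n$. By (d), the product condition in (B) cannot be dropped.

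In Example \ref{ex:torus}, apply (a) with $a=(1+K)^{-\beta}\asymp n^{-\beta/d}$. It shows that no estimator is uniformly oracle equivalent when $\beta\le d/2$, and that $n^{-\beta/d}$ is the minimax rate when $\beta<d/2$.

\section{Additional Discussion and Extensions}

Our guarantees concern Algorithm 1, and we make no claim about the pruned estimator of BFV outside their assumptions. Pruning remains the appropriate tool when the interference function itself is of interest.

The threshold $m$ reflects the trade-off in Theorem \ref{thm:lower}(c). A small $m$ accommodates many cells but tolerates little approximation error, while $m=\sqrt n\log n$ needs only $R\to0$. We have not given a data-driven choice of $m$, extended Condition (B) to the local volume, or closed the logarithmic gap. Parts (b)--(d) of Theorem \ref{thm:lower} are worst-case statements on particular graphs, with a covariate included in the patterns. Finally, the results are theoretical, and the constant in front of $m$ would need calibration at moderate sample sizes.

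\appendix

\section{Proofs for Section \ref{sec:theory}}

The letter $C$ denotes constants that depend only on $c$ and $\bar\sigma$. We take $C_0$ large, so that $\kappa$ is as small as needed. Sums over $g$ run over the finitely many possible patterns, and $\phi_g=0$ if $g$ is not observed. Note that $U_i=(Z_i-e_i)/(1-e_i)$ has mean zero and range of length at most $1/c$, and that $|U_i|,|\hat U_i|\le1/c$. Let
\[
S_g=\sum_{i\in\bar V_g}U_i .
\]
Define the matrix $H$, a function of $Z$, by
\begin{equation}\label{eq:H}
(Hy)_i=\sum_{k=0}^K\alpha_{i,k}\,\bar y_{g_{i,k}}=\bar y_\varnothing+\sum_{k=1}^K\phi_{g_{i,k}}\big(\bar y_{g_{i,k}}-\bar y_{g_{i,k-1}}\big).
\end{equation}
Since $Hy$ uses only the control entries of $y$, we have $\hat f=Hf+H\epsilon$.

\subsection{Auxiliary lemmas}

The first lemma shows that all cells are balanced, although membership depends on the treatments. The proof adapts the fractional coloring method of \citet{janson04}, using the random independent set from the proof of the Caro--Wei bound \citep{alon16}.

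\begin{lemma}\label{lem:balance}
With probability at least $1-3/n$, every pattern satisfies $S_g^2\le3c^{-2}W_g\log n$.
\end{lemma}

\begin{proof}
It suffices to treat the local volume, which is the smaller one. Fix $k$ and put $b_i=|B_i(k)|$. Order the units uniformly at random, independently of $Z$, and let $J$ be the set of units $i$ that come first in $B_i(k)$. Then $\PP(i\in J)=1/b_i$, and $B_i(k)\cap J=\{i\}$ for $i\in J$. For $|g|=k$ let
\[
S_{g,J}=\sum_{i\in J\cap\bar V_g}b_iU_i,\qquad W_{g,J}=\sum_{i\in J\cap\bar V_g}b_i^2 .
\]
Averaging over $J$ gives $\E_JS_{g,J}=S_g$ and $\E_JW_{g,J}=W_g$. By Cauchy--Schwarz,
\[
S_g^2/W_g\le\E_J\big[S_{g,J}^2/W_{g,J}\big].
\]
Condition on $J$ and on the treatments outside $J$. The sets $J\cap\bar V_g$ are then fixed, and between one and $n$ of them are nonempty. For each nonempty one, Hoeffding's inequality bounds the probability that $S_{g,J}^2/W_{g,J}>t$ by $2e^{-2c^2t}$. Hence $\exp(c^2S_{g,J}^2/W_{g,J})$ has conditional mean at most $3$. By Jensen's inequality,
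\[
\E\max_{|g|=k}\exp(c^2S_g^2/W_g)\le\E\max_{|g|=k}\exp(c^2S_{g,J}^2/W_{g,J})\le3n .
\]
Apply Markov's inequality at level $n^3$ and sum over the at most $n$ values of $k$.
\end{proof}

Let $\mathcal E_1$ be the event of Lemma \ref{lem:balance} intersected with $\{n_1\ge cn/2\}$, so that $\PP(\mathcal E_1)\ge1-C/n$. We have $S_g=N_g-\sum_{i\in V_g}(1+o_i)\ge N_g-|V_g|/c$. Therefore, on $\mathcal E_1$,
\begin{equation}\label{eq:bal}
N_g^2/W_g\ge m/4\quad\Longrightarrow\quad |V_g|\ge cN_g/2\ \text{ and }\ |S_g|\le C\kappa|V_g| .
\end{equation}
In particular, both conclusions hold whenever $\phi_g>0$.

\begin{lemma}\label{lem:weights}
On $\mathcal E_1$, $\|\hat U-U-H^\top\hat U\|_2\le C\sqrt n\,(\omega+\eta)$.
\end{lemma}

\begin{proof}
If $i$ is a uniformly chosen control, then $(\bar y_{g_{i,k}})_k$ is a martingale closed by $y_i$. Since $|(Hy)_i|\le\max_k|\bar y_{g_{i,k}}|$, Doob's inequality gives $\sum_{i:Z_i=0}(Hy)_i^2\le4\|y\|_2^2$. The vector $\hat U-U$ is supported on the controls and has norm at most $\sqrt n\,\eta$. By duality, $\|H^\top(\hat U-U)\|_2\le2\sqrt n\,\eta$.

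It remains to bound $\|H^\top U\|_2$ in two ways. Put $x_g=\phi_gS_g/|V_g|$, so that $|x_g|\le C\kappa$ by \eqref{eq:bal}. Patterns without controls have $\phi_g=0$ and play no role.

\emph{First bound.} Let $A_g=\sum_{i\in\bar V_g}\alpha_{i,|g|}U_i$. Then $\sum_g|A_g|\le n/c$ and $\sum_{g'\succeq g}A_{g'}=\phi_gS_g$. The entry $(H^\top U)_j$ is zero if $j$ is treated, and otherwise it equals $\sum_ka_k$ with $a_k=A_{g_{j,k}}/|V_{g_{j,k}}|$. Summing the inequality $(\sum_ka_k)^2\le2\sum_ka_k\sum_{l\ge k}a_l$ over the controls gives
\[
\|H^\top U\|_2^2\le2\sum_g\frac{A_g}{|V_g|}\sum_{g'\succeq g}A_{g'}=2\sum_gA_gx_g\le C\kappa n .
\]

\emph{Second bound.} We use the heavy--light decomposition of \citet{st83}. In each family of siblings choose one with the most controls, and let $h(g)$ be the chosen member of the family of $g$. The sum of $|V_g|(\bar y_g-\bar y_{\pa(g)})$ over a family is zero, so \eqref{eq:H} gives
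\[
U^\top Hy=|V_\varnothing|\,x_\varnothing\,\bar y_\varnothing+\sum_{g\ne\varnothing,\ g\ne h(g)}|V_g|\,(x_g-x_{h(g)})\,(\bar y_g-\bar y_{\pa(g)}).
\]
Orthogonality of martingale increments gives $|V_\varnothing|\bar y_\varnothing^2+\sum_{g\neq\varnothing}|V_g|(\bar y_g-\bar y_{\pa(g)})^2\le\|y\|_2^2$. If $g\ne h(g)$, then $|V_g|\le|V_{\pa(g)}|/2$, so each control lies in at most $\log_2n$ such cells. Cauchy--Schwarz yields $|U^\top Hy|\le C\kappa\sqrt{n\log n}\,\|y\|_2$.
\end{proof}

The next lemma uses the generalized H\"older inequality of \citet{finner92}. It states that if $F_1,\dots,F_n$ are nonnegative functions of independent variables, and each variable enters at most $D$ of them, then $\E\prod_iF_i\le\prod_i(\E F_i^D)^{1/D}$. Related tail bounds appear in \citet{glss15}.

\begin{lemma}\label{lem:counts}
With probability at least $1-C/n$, every pattern satisfies
\[
|N_g-\nu_g|\le C\Big(\sqrt{\nu_gD_{|g|}\log n}+D_{|g|}\log n\Big).
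\]
\end{lemma}

\begin{proof}
Let $D=D_{|g|}$. Each $Z_j$ enters at most $D$ of the indicators $\one\{i\in\bar V_g\}$. Hence, for all real $\lambda$,
\[
\E e^{\lambda N_g/D}\le\exp\{(e^\lambda-1)\nu_g/D\}.
\]
The right side is a Poisson moment generating function, so Chernoff's bound gives $\PP(|N_g-\nu_g|>\sqrt{2\nu_gDx}+Dx)\le2e^{-x}$. Since $\sum_g\nu_g\le n^2$, at most $n^2$ patterns have $\nu_g\ge1$, and for these we take $x=3\log n$. If $\nu_g<1$, then $\E[e^{N_g/D}-1]\le5\nu_g$, so $\PP(N_g>3D\log n)\le5\nu_g/(n^3-1)$. These probabilities also sum to at most $C/n$.
\end{proof}

The last lemma is the source of the cancellation. For a function $h_i$ of the treatments in $B_i(K)$, let $v_{i,0}=\E h_i^2$, let $v_{i,l}=\E\Var(h_i\mid Z_{B_i(l-1)})$ for $l\ge1$, and put
\[
\|h_i\|_*^2=\sum_{l=0}^K(D_l-D_{l-1})\,v_{i,l}.
\]
For $l\ge1$ we have $v_{i,l}\le\E(h_i-\tilde h)^2$ for every function $\tilde h$ of $Z_{B_i(l-1)}$. In particular, $\|h_i\|_*^2\le D_k\E h_i^2$ if $h_i$ depends only on $Z_{B_i(k)}$. Part (a) below is a form of the standard bound for discrete Skorohod integrals \citep{privault08}.

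\begin{lemma}\label{lem:var}
(a) If for every $i$ the function $h_i$ does not depend on $Z_i$, then $\E(\sum_iU_ih_i)^2\le c^{-1}\sum_i\|h_i\|_*^2$.

(b) In all cases, $\Var(\sum_ih_i)\le(1+\log n)\sum_i\|h_i\|_*^2$.
\end{lemma}

\begin{proof}
Expand $h_i=\sum_{I\subseteq B_i(K)}a_i(I)\chi_I$ in the orthonormal basis $\chi_I=\prod_{j\in I}(Z_j-e_j)/\sqrt{e_j(1-e_j)}$. Set $a_i(I)=0$ for other $I$, and omit such terms below. Let $\ell_i(I)$ be the least $l\ge0$ with $I\subseteq B_i(l)$. Then $v_{i,l}=\sum_{I:\ell_i(I)\ge l}a_i(I)^2$, so
\[
\|h_i\|_*^2=\sum_ID_{\ell_i(I)}\,a_i(I)^2 .
\]
(a) Since $U_i=\sqrt{o_i}\,\chi_{\{i\}}$, the coefficient of $\chi_I$ in $\sum_iU_ih_i$ is $\sum_{i\in I}\sqrt{o_i}\,a_i(I\setminus\{i\})$. Its square is at most $c^{-1}\sum_{i\in I}|I|\,a_i(I\setminus\{i\})^2$. For $i\in I$ we have $|I|\le D_{\ell_i(I\setminus\{i\})}$. Now sum over $I$.

(b) For $I\ne\emptyset$, Cauchy--Schwarz gives
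\[
\Big(\sum_ia_i(I)\Big)^2\le\Big(\sum_{i:I\subseteq B_i(K)}\frac1{D_{\ell_i(I)}}\Big)\sum_iD_{\ell_i(I)}\,a_i(I)^2 .
\]
Fix $j\in I$ and list the units by increasing distance from $j$. If $i$ is the $s$th unit in this list, then $D_{\ell_i(I)}\ge|B_j(\dist(i,j))|\ge s$. The first factor is therefore at most $1+\log n$. Sum over $I\neq\emptyset$.
\end{proof}

\subsection{Proofs for Section \ref{sec:oracle}}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
By \eqref{eq:aipw} and $\hat f=Hf+H\epsilon$,
\begin{equation}\label{eq:decomp}
n_1(\hat\tau-\hat\tau^*)=\hat U^\top(f-Hf)+(\hat U-U-H^\top\hat U)^\top\epsilon .
\end{equation}

\emph{Step 1: The noise term and part (i).} The vector multiplying $\epsilon$ is a function of $Z$. By Lemma \ref{lem:weights}, on $\mathcal E_1$ the last term of \eqref{eq:decomp} has conditional second moment at most $Cn(\omega+\eta)^2$.

Let $\hat k_i$ be the largest $k$ with $M_{g_{i,k}}\ge2m$. Then $\alpha_{i,k}=0$ for $k<\hat k_i$. So $(Hf)_i$ is a convex combination of values $f_j$ from the cell of $g_{i,\hat k_i}$, and
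\begin{equation}\label{eq:pointwise}
|f_i-(Hf)_i|\le r^Z(g_{i,\hat k_i}).
\end{equation}
Hence $|\hat U^\top(f-Hf)|\le n\hat\rho/c$. Markov's inequality and $n_1\ge cn/2$ prove (i).

\emph{Step 2: Population weights.} From now on the volume is uniform. Put
\[
t_g=\frac{\nu_g}{mD_{|g|}},\qquad \phi_g^0=\varphi(t_g),\qquad \mu_g=\frac{\E\sum_{i\in V_g}f_i}{\E|V_g|},
\]
and define $\alpha^0_{i,k}$ from $\phi^0$ as in Algorithm 1. The numbers $t_g$ do not increase down the tree, and $\alpha^0_{i,k}=0$ for $k<k_i^*$. Also $|f_i-\mu_g|\le r(g)$ for $i\in\bar V_g$.

Let $\mathcal E$ be the intersection of $\mathcal E_1$ with the event of Lemma \ref{lem:counts}. On $\mathcal E$ we have $|N_g/(mD_{|g|})-t_g|\le C(\kappa\sqrt{t_g}+\kappa^2)$ for all $g$. Together with \eqref{eq:bal}, this gives on $\mathcal E$:
\begin{align}
t_g\ge1/2\ &\Longrightarrow\ c\nu_g/4\le|V_g|\le2\nu_g\ \text{ and }\ |S_g|\le C\kappa|V_g|,\label{eq:e1}\\
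t_g\notin[1/2,4)\ &\Longrightarrow\ \phi_g=\phi_g^0,\label{eq:e2}\\
t_g\in[1/2,4)\ &\Longrightarrow\ |\phi_g-\phi^0_g|\le C\kappa .\label{eq:e3}
\end{align}
By \eqref{eq:e2}, $\hat k_i\ge k_i^*$. Thus \eqref{eq:pointwise} yields
\begin{equation}\label{eq:prop}
|(\hat U-U)^\top(f-Hf)|\le\sqrt n\,\eta\,\Big(\sum_ir(g_i^*)^2\Big)^{1/2},
\end{equation}
and the last factor has mean at most $\sqrt n\,\rho$.

Let $\mathcal T=\{g:t_g>1\}$ and $A_g^0=\sum_{i\in\bar V_g}\alpha^0_{i,|g|}U_i$. Using both forms in \eqref{eq:H}, on $\mathcal E$ we can write $U^\top(f-Hf)=Q_1-Q_2-Q_3$, where
\begin{gather*}
Q_1=\sum_iU_i\sum_k\alpha^0_{i,k}(f_i-\mu_{g_{i,k}}),\qquad
Q_2=\sum_{g\in\mathcal T}A_g^0\,(\bar f_g-\mu_g),\\
Q_3=\sum_{g\ne\varnothing}(\phi_g-\phi_g^0)\,S_g\,(\bar f_g-\bar f_{\pa(g)}).
\end{gather*}
These terms come from approximation, from the randomness of the cell means, and from the selection of depths.

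\emph{Step 3: Bound on $Q_1$.} The function $h_i=\sum_k\alpha^0_{i,k}(f_i-\mu_{g_{i,k}})$ does not depend on $Z_i$, and $|h_i|\le r(g_i^*)$. For $l\ge1$ let
\[
\tilde h=\sum_{k\le l-2}\alpha^0_{i,k}(\mu_{g_{i,l-1}}-\mu_{g_{i,k}}),
\]
which is a function of $g_{i,l-1}$. Then
\[
|h_i-\tilde h|=\Big|\sum_k\alpha^0_{i,k}\big(f_i-\mu_{g_{i,k\vee(l-1)}}\big)\Big|\le r\big(g_{i,(l-1)\vee k_i^*}\big).
\]
Hence $\|h_i\|_*^2\le\E R_i^2$, and Lemma \ref{lem:var}(a) gives
\begin{equation}\label{eq:Q1}
\E|Q_1|\le C\sqrt n\,R .
\end{equation}

\emph{Step 4: Bound on $Q_2$.} The $\nu_g$ at each depth sum to $n$, and $D_k\ge k+1$. Therefore
\begin{equation}\label{eq:Tsize}
|\mathcal T|\le\sum_{k=0}^K\frac n{mD_k}\le\frac{n(1+\log n)}m .
\end{equation}
Fix $g\in\mathcal T$ of depth $k$. We bound the second moments of the two factors in its term of $Q_2$.

Let $d_g=D_{k+1}$ if $g$ has a child in $\mathcal T$, and $d_g=D_k$ otherwise. In both cases $d_g\le\nu_g/m$. The variable $\one\{i\in\bar V_g\}\alpha^0_{i,k}$ lies in $[0,1]$. It is a function of $g_{i,k+1}$ in the first case and of $g_{i,k}$ in the second. By Lemma \ref{lem:var}(a),
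\begin{equation}\label{eq:A0}
\E(A_g^0)^2\le Cd_gs_g,\qquad s_g:=\sum_i\E\big[\one\{i\in\bar V_g\}\alpha^0_{i,k}\big]=\phi_g^0\nu_g-\sum_{g':\pa(g')=g}\phi^0_{g'}\nu_{g'} .
\end{equation}

Next, $\bar f_g-\mu_g=F_g/|V_g|$, where $F_g$ is the sum over $i$ of $u_i=\one\{i\in V_g\}(f_i-\mu_g)$ and has mean zero. We have $|u_i|\le\one\{i\in\bar V_g\}r(g)$. For $l>k$ we approximate $u_i$ by $\one\{i\in V_g\}(\mu_{g_{i,l-1}}-\mu_g)$, a function of $Z_{B_i(l-1)}$. This gives
\[
\|u_i\|_*^2\le\E\Big[\one\{i\in\bar V_g\}\sum_{l=0}^K(D_l-D_{l-1})\,r\big(g_{i,(l-1)\vee k}\big)^2\Big].
\]
If $k_i^*\le k$, the inner sum is at most $R_i^2$. If $k_i^*>k$, its terms with $l>k_i^*$ total at most $R_i^2$, and the other terms total at most $D_{k_i^*}r(g)^2$. In that case $D_{k_i^*}\le\nu_{g_i^*}/m\le\nu_g/m$. By Lemma \ref{lem:var}(b),
\begin{equation}\label{eq:F}
\E F_g^2\le C\log n\,\Big\{\frac{\nu_g^2\,r(g)^2}m+\sum_i\E\big[\one\{i\in\bar V_g\}R_i^2\big]\Big\}.
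\end{equation}
Combining \eqref{eq:e1}, \eqref{eq:A0} and \eqref{eq:F} with two applications of Cauchy--Schwarz,
\begin{equation}\label{eq:Q2a}
\E\big[\one_{\mathcal E}|Q_2|\big]\le C\sum_{g\in\mathcal T}\frac{(d_gs_g\,\E F_g^2)^{1/2}}{\nu_g}\le C\sqrt{|\mathcal T|\log n}\,\Big(\frac{\Lambda_1}m+\Lambda_2\Big)^{1/2},
\end{equation}
where
\[
\Lambda_1=\sum_i\E\sum_{k:\,g_{i,k}\in\mathcal T}\alpha^0_{i,k}\,d_{g_{i,k}}\,r(g_{i,k})^2,\qquad
\Lambda_2=\sum_i\E\Big[R_i^2\sum_{k:\,g_{i,k}\in\mathcal T}\frac{d_{g_{i,k}}s_{g_{i,k}}}{\nu_{g_{i,k}}^2}\Big].
\]

In $\Lambda_1$ only $k\ge k_i^*$ contributes. For such $k$, keeping the terms with $l\le(k+1)\wedge K$ in \eqref{eq:R} shows that $d_{g_{i,k}}r(g_{i,k})^2\le R_i^2$. Hence $\Lambda_1\le nR^2$.

For $\Lambda_2$, fix the path of unit $i$, index its patterns by depth, and let $q$ be its last depth in $\mathcal T$. The term $k=q$ is at most $1/m$, because $s_q\le\nu_q$. For $k<q$ we have $d_k=D_{k+1}\le D_q\le\nu_q/m$, and by \eqref{eq:A0},
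\[
\frac{s_k}{\nu_k^2}\le\frac{(\phi_k^0-\phi^0_{k+1})\nu_k+(\nu_k-\nu_{k+1})}{\nu_k^2}
\le\frac{\phi_k^0-\phi^0_{k+1}}{\nu_q}+\frac1{\nu_{k+1}}-\frac1{\nu_k}.
\]
The right side sums over $k<q$ to at most $2/\nu_q$. The inner sum in $\Lambda_2$ is thus at most $3/m$, and $\Lambda_2\le3nR^2/m$. By \eqref{eq:Tsize} and \eqref{eq:Q2a},
\begin{equation}\label{eq:Q2}
\E\big[\one_{\mathcal E}|Q_2|\big]\le CR\,\frac{n\log n}m .
\end{equation}

\emph{Step 5: Bound on $Q_3$.} We work on $\mathcal E$. By \eqref{eq:e2}, only patterns with $t_g\in[1/2,4)$ contribute. Splitting $V_{\pa(g)}$ into $V_g$ and its complement shows that
\[
|\bar f_g-\bar f_{\pa(g)}|\le r(\pa(g))\Big(1-\frac{|V_g|}{|V_{\pa(g)}|}\Big).
\]
On the path of unit $i$, the contributing depths form a possibly empty interval $k_i^*+1,\dots,q_i$, and their parents have error at most $r(g_i^*)$. By \eqref{eq:e1} and \eqref{eq:e3},
\[
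|Q_3|\le C\kappa^2\sum_{i:Z_i=0}r(g_i^*)\sum_{k=k_i^*+1}^{q_i}\Big(1-\frac{|V_{g_{i,k}}|}{|V_{g_{i,k-1}}|}\Big).
\]
Along the interval, $t_g$ falls by a factor of at most $8$ and $D_k$ does not decrease. So $\nu_g$ falls by a factor of at most $8$, and by \eqref{eq:e1}, $|V_g|$ falls by a factor of at most $64/c$. Bound the first term of the inner sum by one and the others by $1-x\le\log(1/x)$. The inner sum is then at most $1+\log(64/c)$. Consequently
\begin{equation}\label{eq:Q3}
\E\big[\one_{\mathcal E}|Q_3|\big]\le C\kappa^2n\rho\le CR\,\frac{n\log n}m .
\end{equation}
Part (ii) follows from \eqref{eq:decomp} by applying Markov's inequality to the noise term, to the last factor of \eqref{eq:prop}, and to \eqref{eq:Q1}, \eqref{eq:Q2} and \eqref{eq:Q3}.
\end{proof}

\subsection{Proofs for Section \ref{sec:dist}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\omega\le\sqrt\kappa\to0$, Theorem \ref{thm:oracle} gives $\hat\tau-\hat\tau^*=o_P(n^{-1/2})$. Given $Z$, the variables $U_i\epsilon_i$ are independent and centered, with bounded fourth moments and variances at least $c^2\underline\sigma^2$. By \eqref{eq:aipw} and the Berry--Esseen theorem applied conditionally, $\sqrt{n_1}\,\Sigma_n^{-1/2}(\hat\tau^*-\tau)$ is asymptotically standard normal. As $\Sigma_n\ge\underline\sigma^2$ whenever $n_1>0$, the same holds for $\hat\tau$.
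\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
Under (A), $\hat\rho=o_P(1)$. The same holds under (B), because $\hat\rho\le n^{-1}\sum_ir(g_i^*)$ on $\mathcal E$ and $\rho\le R\to0$. On $\mathcal E_1$, \eqref{eq:pointwise} gives $\|f-Hf\|_2^2\le2\bar Cn\hat\rho$, and \eqref{eq:bal} gives $\E[(H\epsilon)_i^2\mid Z]\le C/m$. Hence $\|\hat f-f\|_2^2=o_P(n)$. Now
\[
\hat U_i(Y_i-\hat f_i-Z_i\hat\tau)=U_i\epsilon_i+Z_i(\tau_i-\tau)+\big\{(\hat U_i-U_i)\epsilon_i+\hat U_i(f_i-\hat f_i)+Z_i(\tau-\hat\tau)\big\},
\]
and the squares of the terms in braces sum to $o_P(n)$. By Chebyshev's inequality given $Z$, we have $\sum_iU_i^2\epsilon_i^2=n_1\Sigma_n+o_P(n)$ and $\sum_iZ_i(\tau_i-\tau)\epsilon_i=o_P(n)$. Expanding the square proves the first claim. For the second, the terms $Z_i(\tau_i-\tau)$ and $Z_i(\tau-\hat\tau)$ are replaced by $Z_i(\tau_i-\hat\tau_i)$, whose squares sum to $o_P(n)$.
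\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bfv}]
Work on the event \eqref{eq:bfv}. Fix $i$, and let $g$ be the shallowest pattern on its path that equals $g_j^\circ$ for some $j$. Let $g'\preceq g$. Every $j\in\bar V_{g'}$ has $k_j^\circ\ge|g'|$, since otherwise $g_j^\circ$ would be a strict ancestor of $g$. The local volume therefore satisfies
\[
W_{g'}\le\sum_{j=1}^n|B_j(k_j^\circ)|\le nD^\circ .
\]
Since $N_{g'}\ge N_g$, we obtain $M_g\ge L_n^2\log^2n\ge2m$ for large $n$. With the uniform volume and the additional condition, $M_g=N_g/D_{|g|}\ge2\sqrt n\log n$ for large $n$. In both cases $g$ is eligible in the minimum defining $\hat\rho$, so $\sqrt n\,\hat\rho\le1/L_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:decay}]
If $k_i^*\ge k$, then $R_i^2$ is at most the sum in \eqref{eq:Rbound}. If $k_i^*<k$, it exceeds that sum by at most $D_k\bar r_0^2$. Moreover,
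\[
\sum_i\PP(k_i^*<k)=\sum_{|g|=k,\ \nu_g<4mD_k}\nu_g\le4mD_kP_k .
\]
This proves \eqref{eq:Rbound}. Under the further conditions, $n=D_K\le\bar D_K$, so $K\to\infty$. For fixed $k$ the first term of \eqref{eq:Rbound} tends to zero. By summation by parts, the second is at most $\sum_{l\ge0}(\bar D_l-\bar D_{l-1})\bar r^2_{(l-1)\vee k}$, with $\bar D_{-1}=0$. This tends to zero as $k\to\infty$ by dominated convergence. Hence $R\to0$, and $\sqrt n\,\rho\,\eta=O_P(R)=o_P(1)$.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to bound the probability of error averaged over a prior on the class. In (a)--(c), $\hat\tau^*-\tau$ is the same function of $(Z,\epsilon)$ in all models, so the two targets can be treated together.

\emph{(a)} In one model let $f_i=0$ and $\tau_i=a$. In the other let $f_i=a\one\{\sum_{j\ne i}Z_j\text{ is odd}\}$ and $\tau_i=0$. When $n_1$ is even and positive, both give $Y_i=aZ_i+\epsilon_i$, while the targets differ by $a$. This event has probability $1/2-2^{-n}>2/5$. Under one of the two models, the error is therefore at least $a/2$ with probability at least $1/5$.

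\emph{(b)} Take $2^q$ groups, each made of $q$ disjoint cliques of size $L=4^q$. Let $X_i$ be the group label and $g_{i,1}=(X_i,\,T_{i,1}\bmod2)$. Independently for each group, choose with equal probability between
\[
(f_i,\tau_i)=(0,1)\qquad\text{and}\qquad(f_i,\tau_i)=(T_{i,1}\bmod2,\ 0).
\]
We have $D_1=L$ and $m\le(\log n)/20\le q/8$. Every pattern of depth one has $r(g)=0$ and $\nu_g=qL/2\ge4mD_1$, so $R=0$.

With probability tending to one, the treated fraction of every clique lies in $[1/4,3/4]$. A clique sends its treated units to one cell of its group and its controls to the other. On this event, therefore, $M_g\ge q/4\ge2m$ for every $g$, and $\hat\rho=0$.

Call a group even if each of its cliques has an even number of treated units. An even group exists with probability $1-(1-2^{-q})^{2^q}\ge1-e^{-1}$, and in it both choices give $Y_i=Z_i+\epsilon_i$. Switching the choice in the first even group preserves the joint law and leaves $(Z,Y,\epsilon)$ unchanged. On the event above it moves the target by at least $qL/(4n)=2^{-q}/4\ge n^{-1/3}/4$. Hence the error is at least $n^{-1/3}/8$ with probability at least $(1-e^{-1})/2-o(1)$.

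\emph{(c)} Take $n/L$ disjoint cycles of length $L=48m$. Let $X_i$ be the cycle label, and let $g_{i,k}=(X_i,T_{i,1},\dots,T_{i,k})$ for $k\ge1$. Patterns of depth one have $\nu_g\ge L/4=4mD_1$, so $k_i^*\ge1$. Let $T_x$ be the number of treated units in cycle $x$. Let $\psi(t)$ be the projection of $t-L/2$ onto $[-3\sqrt L,3\sqrt L]$, and let $\psi'(t)=\psi(t)-\psi(t-1)\in[0,1]$. For $i$ in cycle $x$ set
\[
f_i=\zeta_x+a\,\psi(T_x-Z_i),\qquad\tau_i=\theta_x,\qquad a\in\{0,a_0\},\quad a_0=\min\Big\{\frac{R_0}{6L},\frac1{40\sqrt n}\Big\}.
\]
Patterns of positive depth have $r(g)\le6a\sqrt L$, and $D_K=L$. Thus $R\le6aL\le R_0$.

Draw all the $\zeta_x$ and $\theta_x$ independently from the density $p(s)=\cos^2(\pi s/2)$ on $[-1,1]$. Then
\[
Y_i=\tilde\zeta_x+Z_i\tilde\theta_x+\epsilon_i,\qquad\text{where }\ \tilde\zeta_x=\zeta_x+a\psi(T_x),\quad\tilde\theta_x=\theta_x-a\psi'(T_x).
\]
Let $\PP_a$ be the law of $(Z,\epsilon,\tilde\zeta,\tilde\theta)$, which determines the data. The derivative of $\sqrt p$ has squared $L^2$ norm $\pi^2/4$, so $\int(\sqrt{p(s-t)}-\sqrt{p(s)})^2ds\le\pi^2t^2/4$. Squared Hellinger distances are subadditive over products. Conditioning on $Z$, the total variation distance between $\PP_0$ and $\PP_{a_0}$ is therefore at most
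\[
\Big\{\frac nL\cdot\frac{\pi^2}4\,a_0^2\,(9L+1)\Big\}^{1/2}\le5a_0\sqrt n\le\frac18 .
\]

Each target has the form $\Phi+a\Gamma$, where $\Phi$ is a fixed function of $(Z,\epsilon,\tilde\theta)$ and $\Gamma=n_1^{-1}\sum_xT_x\psi'(T_x)$. By Chebyshev's inequality, a cycle has $|T_x-L/2|\le2\sqrt L$ with probability at least $15/16$, and then $\psi'(T_x)=1$ and $T_x\ge L/5$. By Markov's inequality, with probability at least $7/8$ this holds for at least half of the cycles, so that $\Gamma\ge1/10$.

Suppose that $\PP_0(|\tilde\tau-\Phi|\ge a_0/20)<1/5$. Then the event $\{|\tilde\tau-\Phi|<a_0/20,\ \Gamma\ge1/10\}$ has $\PP_{a_0}$-probability at least $4/5-1/8-1/8>1/5$. On it, $|\tilde\tau-\Phi-a_0\Gamma|\ge a_0/20$. So the class forces error $a_0/20$.

\emph{(d)} We use a random-sign construction in the spirit of \citet{bkw23}. Let $G$ be a perfect matching, with $g_{i,1}=X_i=i$. For signs $\xi_i$ put $f_i=\rho_0\xi_i/2$ and $\tau_i=-f_i$. Then $\rho\le\rho_0$ and $R\le\sqrt2\rho_0$. With $u=\eta_0/8$, consider two priors with independent signs:
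\[
\PP_0:\ \PP(\xi_i=1)=\tfrac12-u,\quad e_i=\tfrac12;\qquad\qquad
\PP_1:\ \PP(\xi_i=1)=\tfrac12,\quad e_i=\tfrac12+u\xi_i .
\]
For large $n$, both satisfy $\eta\le8u=\eta_0$. Under both, the $Z_i$ are marginally independent fair coins, and $\PP(\xi_i=1\mid Z_i=0)=1/2-u$. Treated units have $Y_i=\epsilon_i$. Hence $(Z,Y,\epsilon)$ has the same law under the two priors.

Among treated units, $\xi_i$ has mean $-2u$ under $\PP_0$ and $2u$ under $\PP_1$. Let $\Phi=0$ for the target $\tau$, and $\Phi=n_1^{-1}\sum_i(2Z_i-1)\epsilon_i$ for the target $\hat\tau^*$. The target equals $\Phi+\rho_0u$ under $\PP_0$ and $\Phi-\rho_0u$ under $\PP_1$, up to $O_P((\rho_0+u)/\sqrt n)$. This remainder is $o_P(\rho_0u)$, because $\sqrt n\,\rho_0\to\infty$ and $\sqrt n\,u\to\infty$. The variable $\tilde\tau-\Phi$ has the same law under both priors, and it is either nonnegative or nonpositive with probability at least $1/2$. Under one of the priors, the error is therefore at least $\rho_0u/2$ with probability at least $1/2-o(1)$.
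\end{proof}

\end{document}
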